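\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\PerDL}{\ensuremath{\mathsf{PerDL}}}
\newcommand{\PerMA}{\ensuremath{\mathsf{PerMA}}}

\title{Tight Limits of Global Matching in Personalized Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In personalized dictionary learning (\PerDL), a server receives an estimated dictionary from each client and must decide which $r^g$ atoms are shared. \citet{liang} pose this matching step as the minimization of a sum of spectral norms and state that shortest paths solve it. They also prove that the shared atoms are recovered when the total estimation error is at most a quarter of both the atom separation and an identifiability parameter $\beta$. We determine how far each statement can be taken. The best approximation ratio for the matching objective has order $r^g$: shortest augmenting paths attain $r^g$, and no polynomial-time or fixed-parameter algorithm attains $o(r^g)$ unless $\mathrm{FPT}=\mathrm{W}[1]$. For recovery, the threshold on the total error is exactly $\beta$. Up to this value a simple algorithm succeeds. At $(1+\delta)\beta$, for any $\delta>0$, finding even one shared atom is $\mathrm{W}[1]$-hard under randomized reductions, even if the dictionaries are orthonormal and the shared atoms are uniquely determined. At the same error level, the Strongish Planted Clique Hypothesis excludes the ratio $(r^g)^{1-\gamma}$ for orthonormal dictionaries and every $\gamma>0$.
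\end{abstract}

\section{Introduction}
Given $N$ clients with data $\mathbf Y_i=\bD_i^*\mathbf X_i^*$, where the codes $\mathbf X_i^*$ are sparse, \textit{personalized dictionary learning} seeks the splitting $\bD_i^*=[\bD^{g*}\ \ \bD_i^{l*}]$ into $r^g$ \textit{global} atoms, common to everyone, and the \textit{local} atoms of each client \citep{liang}. Throughout, we write $k=r^g$. In the \PerMA\ algorithm of \citet{liang}, client $i$ sends an initial estimate $\bD_i^{(0)}\in\R^{d\times r_i}$ to a server. The server's task is the \textit{global matching} problem
\begin{equation}\tag{GM}\label{GM}
\min_{\bPi_i\in\mathcal P(r_i)}\ \sum_{i=1}^{N-1}\left\|\big(\bD_i^{(0)}\bPi_i\big)_{(1:k)}-\big(\bD_{i+1}^{(0)}\bPi_{i+1}\big)_{(1:k)}\right\|_2,
\end{equation}
where $\mathcal P(r)$ is the set of signed permutation matrices and $\|\cdot\|_2$ is the spectral norm. The later rounds of \PerMA\ refine the atoms, and their analysis relies on this first split being correct.

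\citet{liang} make two statements about the matching step. In Section~3.1 they state that an optimal solution of \eqref{GM} can be computed from $k$ shortest paths in a layered graph, although optimality is not proved. In Theorem~1 they prove that these paths give the correct split if the client errors $\epsilon_i$ satisfy
\begin{equation}\label{old}
4\sum_{i=1}^N\epsilon_i\le\min\{\Delta,\beta\}.
\end{equation}
Here $\Delta$ is the separation between the atoms of one dictionary, and $\beta$ measures how far the local dictionaries are from having an atom in common.

It is natural to ask how much \eqref{old} can be relaxed, and whether solving \eqref{GM} remains an option once it fails. We answer both questions:

\begin{itemize}
\item[-] {\it Optimal approximation ratio:} Shortest augmenting paths approximate \eqref{GM} within a factor $k$ (Proposition~\ref{prop:flow}). Our main result is that no efficient algorithm achieves $o(k)$ unless $\mathrm{FPT}=\mathrm W[1]$ (Theorem~\ref{thm:main}).
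\item[-] {\it Sharp recovery threshold:} The requirement $\sum_i\epsilon_i\le\beta/4$ can be relaxed to $\sum_i\epsilon_i\le\beta$, and $\Delta$ need only dominate the individual errors (Theorem~\ref{thm:tour}). Just above $\beta$, recovery is impossible on some inputs. It remains intractable on those inputs whose answer is unique (Theorem~\ref{thm:threshold}).
\item[-] {\it Hardness without coherence:} Under a planted clique hypothesis, the ratio $k^{1-\gamma}$ is already out of reach for orthonormal dictionaries whose total error is just above $\beta$ (Theorem~\ref{thm:ortho}).
\end{itemize}

\subsection{Related Works}
\paragraph{Shared and Unique Components}
When the shared object is a subspace, spectral and manifold methods apply, and statistical guarantees and lower bounds are available \citep{shi,yang}. Dictionaries add a combinatorial step, because their columns must be aligned. \citet{bing} align and aggregate the estimated columns in federated independent component analysis, where all columns are shared. We know of no earlier lower bound for the matching step of \PerDL.

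\paragraph{Disjoint Paths \& Minimum Unions}
Finding $k$ disjoint paths of least total length is a classical flow problem \citep{suurballe}, and Proposition~\ref{prop:flow} is a direct application. The difficulty of \eqref{GM} is that orthogonal columns can move together for the price of one. This links it to choosing $k$ sets with the smallest union \citep{cdm}. For sets of size two, \citet{mrs} exclude the ratio $o(\sqrt k)$ under their Strongish Planted Clique Hypothesis. Theorem~\ref{thm:ortho} combines their analysis of randomized graph products with our embedding into \PerDL. Theorem~\ref{thm:main} does not go through minimum unions and needs no average-case hypothesis.

\paragraph{Parameterized Inapproximability}
Tight ratios under $\mathrm{FPT}\ne\mathrm W[1]$ are hard to obtain. For $k$-Clique, the bound $k^{1-\gamma}$ is very recent \citep{laekhanukit}. Our first reduction follows the hashing construction that \citet{marx} used for monotone circuits of depth four. We combine it with linear perfect hash families of optimal size, due to \citet{blackburn}, so that the gap becomes linear in the number of hash functions. The main new ingredient is a construction at several scales that realizes such circuits by unit vectors and loses only a factor of two (Lemma~\ref{lem:compile}).

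\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. For unit vectors, $\angle(x,y)=\arccos\langle x,y\rangle$ and $d_2(x,y)=\min\{\|x-y\|_2,\|x+y\|_2\}$. The largest column norm of a matrix is $\|\cdot\|_{1,2}$, and $d_{1,2}(\bD,\bD')=\min_{\bPi}\|\bD\bPi-\bD'\|_{1,2}$ over signed permutations. We call a dictionary \textit{orthonormal} if its columns are. The optimal value of \eqref{GM} is $\OPT$, and a \textit{step} is one term of its sum. An \textit{FPT algorithm} runs in time $f(k)$ times a polynomial in the input length, for a computable $f$. This includes all polynomial-time algorithms. The conjecture $\mathrm{FPT}\neq\mathrm W[1]$ says that $k$-Clique has no FPT algorithm.

\section{Global Matching in \PerDL}
An \textit{input} consists of an integer $k$ and $N\ge2$ dictionaries $\bD_i^{(0)}$, each with $r_i\ge k$ columns of unit norm. A \textit{model} of the input is a family $\bD_i^*=[\bD^{g*}\ \ \bD_i^{l*}]\in\R^{d\times r_i}$ with unit columns and $k$ global atoms. Its errors are $\epsilon_i=d_{1,2}(\bD_i^{(0)},\bD_i^*)$, and its \textit{total error} is $\sum_i\epsilon_i$. As in \PerMA, the server sees the input but not the raw data. We use the two assumptions of \citet{liang}.

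\begin{assumption}[$\mu$-incoherence]\label{as:inc}
Distinct columns $x,y$ of any $\bD_i^*$ satisfy $|\langle x,y\rangle|\le\mu/\sqrt d$. Equivalently, $d_2(x,y)\ge\Delta:=\sqrt{2-2\mu/\sqrt d}$.
\end{assumption}

\begin{assumption}[$\beta$-identifiability]\label{as:id}
For the given $\beta\in(0,1)$, no unit vector is within $d_2$-distance $\beta$ of a local atom of every client.
\end{assumption}

Two of our lower bounds concern inputs that only just exceed the recovery threshold.

\begin{definition}\label{def:critical}
Let $0<\beta\le1/2$ and $0<\delta\le1/4$. An input, given together with a budget $\tau\le(1+\delta)\beta$, is \emph{$(\beta,\delta)$-critical} if its dictionaries are orthonormal and it has an orthonormal, $\beta$-identifiable model of total error at most $\tau$. It is \emph{unambiguous} if all models of total error at most $\tau$, whether or not they satisfy the assumptions, have the same global dictionary up to a signed permutation.
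\end{definition}

\section{Algorithms for Global Matching}
We first give the two guarantees that our lower bounds will match. They are stated in real arithmetic. All hard inputs in Section~\ref{sec:limits} have rational entries.

\subsection{Recovery by Closed Tours}
Algorithm~\ref{alg:tour} scores a candidate $(x_1,\dots,x_N)$ by the length of the closed spherical polygon through it,
\[
\len(x_1,\dots,x_N)=\sum_{i=1}^N\angle(x_i,x_{i+1}),\qquad x_{N+1}=x_1.
\]
Closing the path helps because a closed curve of length $T$ fits in a ball of radius $T/4$, whereas an open one may need radius $T/2$.

\begin{algorithm}
\caption{\texttt{tour\_matching}}\label{alg:tour}
\begin{algorithmic}[1]
\STATE{{\bf Input:} $\{\bD_i^{(0)}\}_{i=1}^N$ and $k$. Nearest atoms are taken in $d_2$, with ties broken by index.}
\FOR{each atom $x_1$ of client $1$}
\STATE For $i\ge2$, let $x_i$ be the atom of client $i$ nearest to $x_1$, signed so that $\langle x_i,x_1\rangle\ge0$.
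\STATE Call $(x_1,\dots,x_N)$ a \textit{track} if, for all $i\ge2$, the atom of client $1$ nearest to $x_i$ is $x_1$.
\ENDFOR
\STATE Select the $k$ tracks with the smallest $\len$.
\RETURN their averages $\frac1N\sum_ix_i$ as $\bD^{g,(0)}$, and the unselected atoms of client $i$ as $\bD_i^{l,(0)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery up to $\beta$]\label{thm:tour}
Suppose that the input has a model satisfying Assumptions~\ref{as:inc} and~\ref{as:id} with
\[
\sum_{i=1}^N\epsilon_i\le\beta,\qquad 2(\epsilon_i+\epsilon_j)<\Delta\quad\text{for all }i\ne j.
\]
Then Algorithm~\ref{alg:tour} uses $O(Nd\max_ir_i^2)$ operations, and
\[
d_{1,2}\big(\bD^{g,(0)},\bD^{g*}\big)\le\frac1N\sum_{i=1}^N\epsilon_i,\qquad
d_{1,2}\big(\bD_i^{l,(0)},\bD_i^{l*}\big)\le\epsilon_i\quad\text{for all }i.
\]
\end{theorem}

These are the error bounds of \citet[Theorem~1]{liang}, under a condition weaker than \eqref{old}.

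\subsection{Approximation by Augmenting Paths}
The graph of \citet{liang} has one layer per client and one node per atom. Atoms in consecutive layers are joined by an edge of weight $d_2$. Their algorithm repeatedly finds a shortest path through all layers and deletes it. We instead give each node capacity one and take $k$ shortest paths in the residual graph, so that later paths can reroute earlier ones.

\begin{proposition}\label{prop:flow}
On every input, $k$ shortest augmenting paths yield a feasible point of \eqref{GM} with cost at most $k\cdot\OPT$.
\end{proposition}

\section{Theoretical Limits}\label{sec:limits}
Our main theorem shows that the order of the ratio in Proposition~\ref{prop:flow} cannot be improved.

\begin{theorem}[The ratio $k$ has optimal order]\label{thm:main}
Let $g$ be a computable function with $g(k)=o(k)$. Unless $\mathrm{FPT}=\mathrm W[1]$, no FPT algorithm always returns a feasible point of \eqref{GM} with cost at most $g(k)\cdot\OPT$. This holds even on inputs that have a model satisfying Assumption~\ref{as:id} with $\beta=1/2$ and $4\sum_i\epsilon_i\le\beta$.
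\end{theorem}

\paragraph{Idea of the proof.} We give each of the $k$ columns its own hash function on the vertices of a graph. The column guesses the hash values of a clique and then names edges that agree with its guess. The cost is proportional to the number of distinct edges named. If the graph has a clique, all columns can name the same few edges. Otherwise every hash function must have a collision among the named endpoints, and this forces a number of edges linear in $k$.

The obstacle is the triangle inequality. If two choices can each be reached cheaply, a column can also switch between them cheaply after a test has begun. We therefore repeat each test many times at a much smaller scale. A column that keeps its choice pays the same total as before, while evading the test requires a switch in every repetition.

\paragraph{The role of coherence.} The inputs in Theorem~\ref{thm:main} satisfy the $\beta$ half of \eqref{old} and violate the $\Delta$ half, since they contain nearly parallel atoms. The next two theorems treat the opposite case. A critical input has a model with $\Delta=\sqrt2$ and $2(\epsilon_i+\epsilon_j)\le5/4<\Delta$. It meets every hypothesis of Theorem~\ref{thm:tour}, except that its total error may exceed $\beta$ by a factor $1+\delta$.

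\begin{theorem}[The threshold $\beta$ is sharp]\label{thm:threshold}
Fix rational $\beta\in(0,1/2]$ and $\delta\in(0,1/4]$.
\begin{itemize}
\item[(a)] For every $k$, some $(\beta,\delta)$-critical input has two models as in Definition~\ref{def:critical} whose global dictionaries are orthogonal to each other.
\item[(b)] Suppose that a randomized FPT algorithm, on every unambiguous $(\beta,\delta)$-critical input, returns $k$ unit vectors such that with probability at least $2/3$ one of them is within $d_2$-distance $1/2$ of a global atom. Then Clique has a randomized FPT algorithm.
\end{itemize}
\end{theorem}

The Strongish Planted Clique Hypothesis \citep{mrs} asserts that, for some $\kappa\in(0,1/2)$, no algorithm running in time $n^{o(\log n)}$ distinguishes $G(n,1/2)$ from $G(n,1/2)$ with a planted clique of size $\lceil n^\kappa\rceil$, with error at most $1/3$ in each case.

\begin{theorem}[Inapproximability just above the threshold]\label{thm:ortho}
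Fix $\gamma\in(0,1)$ and rational $\delta\in(0,1/4]$. Under the Strongish Planted Clique Hypothesis, no polynomial-time algorithm approximates \eqref{GM} within a factor $k^{1-\gamma}$ on all $(1/k,\delta)$-critical inputs.
\end{theorem}

\paragraph{A small example.} The construction behind Theorems~\ref{thm:threshold} and~\ref{thm:ortho} (Lemma~\ref{lem:embed}) also shows, with no complexity assumption, that shortest paths do not solve \eqref{GM}. It turns each set $S$ of a set system into a path of length $x+2y|S|$, for certain $x,y>0$. Selecting several sets with union $U$ costs $x+2y|U|$. Take $k=3$ and the six sets
\[
\{1\},\quad\{2\},\quad\{3\},\quad\{4,5\},\quad\{4,5\},\quad\{4,5\}.
\]
Shortest paths select the first three, at cost $x+6y$. The optimum selects the last three, at cost $x+4y$. With budget $x+2y$ the input is critical and unambiguous, and every atom returned by shortest paths is orthogonal to the global dictionary. The example violates \eqref{old}, so it does not affect the recovery theorem of \citet{liang}.

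\section{Conclusion and Future Directions}
The recovery guarantee for global matching extends to total error $\beta$ and no further. Unless $\mathrm{FPT}=\mathrm W[1]$, the best approximation ratio for the matching objective is $\Theta(r^g)$. Two questions remain open. We do not know whether the ratio $\gamma r^g$ is attainable in polynomial time for every fixed $\gamma>0$. We also do not know whether Theorem~\ref{thm:ortho} follows from $\mathrm{FPT}\ne\mathrm W[1]$ alone.

\appendix
\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:tour}}
We need a classical fact about closed curves \citep[see][]{horn}, whose proof we recall.

\begin{lemma}\label{lem:cap}
If unit vectors $z_1,\dots,z_N$ satisfy $T:=\len(z_1,\dots,z_N)<2\pi$, then some unit vector $v$ has $\angle(z_i,v)\le T/4$ for all $i$.
\end{lemma}
\begin{proof}
Join consecutive points by shortest arcs, and let $p,q$ divide the resulting closed curve into two halves of length $T/2$. Then $\omega:=\angle(p,q)\le T/2<\pi$, so $v=(p+q)/(2\cos(\omega/2))$ is a unit vector. For $z$ on the curve, put $a=\angle(z,p)$ and $a'=\angle(z,q)$. We have $a+a'\le T/2$ and $|a-a'|\le\omega$. Therefore
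\[
\langle z,v\rangle=\frac{\cos\frac{a+a'}2\,\cos\frac{a-a'}2}{\cos\frac\omega2}\ge\cos\frac T4.\qedhere
\]
\end{proof}

For each client, fix a signed permutation that attains $\epsilon_i$. It pairs every input atom with a column of $\bD_i^*$, which we call its \textit{parent}.

\paragraph{Tracks do not mix global and local atoms.} Let $x$ and $y$ be atoms of clients $i\ne j$ with the same global parent, and let $y'$ be any other atom of client $j$. Assumption~\ref{as:inc}, applied to $\bD_j^*$, gives
\[
d_2(x,y')\ge\Delta-\epsilon_i-\epsilon_j>\epsilon_i+\epsilon_j\ge d_2(x,y).
\]
So $y$ is the unique atom of client $j$ nearest to $x$. It follows that the $N$ copies of each global atom form a track. Since tracks consist of mutual nearest neighbors, a track that contains one such copy contains all of them. Hence there are exactly $k$ global tracks, and every other track has only local parents.

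\paragraph{Global tracks are shorter.} Let $\alpha(t)=2\arcsin(t/2)$ be the angle of a chord of length $t$. This function is increasing and convex with $\alpha(0)=0$, so
\[
\sum_i\alpha(\epsilon_i)\le\alpha\Big(\sum_i\epsilon_i\Big)\le b:=\alpha(\beta)<\frac\pi3.
\]
Given a track $x=(x_1,\dots,x_N)$, let $z_i$ be the parent of $x_i$, signed so that $\angle(x_i,z_i)\le\alpha(\epsilon_i)$. The triangle inequality gives $|\len(x)-\len(z)|\le2b$.

In a global track, $z_i=\pm z_1$. For $i\ge2$ we also have $\angle(z_i,z_1)\le\pi/2+b<\pi$, so $z_i=z_1$. Thus $\len(z)=0$ and $\len(x)\le2b$.

In a local track, $\len(z)>4b$. Otherwise Lemma~\ref{lem:cap} would give a unit vector within distance $\beta$ of every $z_i$, contrary to Assumption~\ref{as:id}. Thus $\len(x)>2b$.

The algorithm therefore selects exactly the global tracks. Each of their averages satisfies $\|\frac1N\sum_ix_i-z_1\|_2\le\frac1N\sum_i\epsilon_i$, and the unselected atoms are those with local parents. The running time is dominated by the inner products between the atoms of client $1$ and all other atoms. \hfill$\square$

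\subsection{Proof of Proposition~\ref{prop:flow}}
Successive shortest augmenting paths produce $k$ node-disjoint paths of minimum total weight $\Lambda$ \citep{suurballe}. Along each path, choose signs one layer at a time so that consecutive atoms differ by a vector of norm $d_2$. Any matrix $\mathbf V$ with columns $v_1,\dots,v_k$ satisfies
\[
\|\mathbf V\|_2\le\sum_{j=1}^k\|v_j\|_2\le k\|\mathbf V\|_2.
\]
By the first inequality, our solution costs at most $\Lambda$. An optimal solution of \eqref{GM} also defines $k$ disjoint paths, so the second inequality gives $\Lambda\le k\cdot\OPT$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
We pass through a covering problem, which is a form of minimum-weight satisfiability for monotone formulas of depth four.

\begin{definition}
A \emph{list system} with $k$ players consists of disjoint finite sets of \emph{items} $E_1,\dots,E_M$, a nonempty finite set of \emph{states} $\Sigma_p$ for each player $p\in[k]$, and nonempty lists $L(p,\sigma,t)\subseteq E_t$ for $\sigma\in\Sigma_p$ and $t\in[M]$. A set $F$ of items is a \emph{cover} if every player $p$ has a state $\sigma$ such that $F$ meets $L(p,\sigma,t)$ for all $t$. We write $\nu$ for the smallest size of a cover.
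\end{definition}

Note that $M\le\nu\le kM$. We first show that \eqref{GM} expresses this problem with one global atom per player.

\begin{lemma}\label{lem:compile}
From a list system with $k$ players one can compute in polynomial time a rational $\zeta>0$ and a rational input with $r^g=k$ such that
\[
4\zeta\nu\le\OPT\le8\zeta\nu.
\]
The input has a $\frac12$-identifiable model of total error at most $1/8$.
\end{lemma}
\begin{proof}
Put
\[
R=3kM,\qquad N=1+R^2\sum_{t=1}^M(2|E_t|+1),\qquad\zeta=\frac1{16N}.
\]
We will use that $\zeta\le1/R$ and $4kM/R<\sqrt2$.

\smallskip\noindent\textit{Atoms.} Each player has its own block of coordinates. Block $p$ contains distinct standard basis vectors $b_{p,\sigma}$, $c_{p,e}$ and $w_p$. Here $\sigma$ ranges over $\Sigma_p$ and a dummy symbol $\star$, and $e$ ranges over the items and $\star$. Four further coordinates of the block carry a rational vector $a_p$ with
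\[
\|a_p\|_2^2=1-\zeta^2(1+R^{-2}+R^{-4}).
\]
The right side is a positive integer divided by $(16NR^2)^2$. So $a_p$ exists by the four-square theorem, and exhaustive search finds it in polynomial time. Define the unit vectors
\[
x(p,\sigma,e,\pm)=a_p+\zeta\Big(b_{p,\sigma}+\frac{c_{p,e}}R\pm\frac{w_p}{R^2}\Big).
\]
We call the last argument the \textit{flag}. Two such vectors in the same block have positive inner product. Their distance is at least $\sqrt2\zeta$ if their states differ, at least $\sqrt2\zeta/R$ if their items differ, and at least $2\zeta/R^2$ if their flags differ. It is always at most $2\zeta$.

\smallskip\noindent\textit{Clients.} The first client holds the $k$ \textit{roots} $x(p,\star,\star,+)$. Let $\bB_t$ consist of all $x(p,\sigma,e,+)$ with $p\in[k]$, $\sigma\in\Sigma_p$ and $e\in L(p,\sigma,t)$. For $f\in E_t$, obtain $\bB_{t,f}$ from $\bB_t$ by setting the flag to $-$ in every atom whose item is $f$. If $E_t=\{f_1,\dots,f_s\}$, a \textit{sweep of type $t$} is the sequence of $2s+1$ clients
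\[
\bB_t,\ \bB_{t,f_1},\ \bB_t,\ \bB_{t,f_2},\ \dots,\ \bB_{t,f_s},\ \bB_t.
\]
\textit{Phase $t$} consists of $R$ consecutive sweeps of type $t$, and a \textit{round} consists of phases $1,\dots,M$. The first client is followed by $R$ rounds, which gives $N$ clients in all. Finally, each client receives one \textit{private} atom, a new standard basis vector used nowhere else.

\smallskip\noindent\textit{Upper bound.} Let $F$ be a smallest cover. Choose states $\sigma_p$ and items $e_{p,t}\in F\cap L(p,\sigma_p,t)$. Column $p$ starts at its root, and during every phase $t$ it follows the atom with state $\sigma_p$ and item $e_{p,t}$. The columns lie in orthogonal blocks, so each step costs the largest displacement of a single column.

The first step costs at most $2\zeta$. There are fewer than $RM$ steps between phases, each costing at most $\sqrt2\zeta/R$. Steps between sweeps of one phase are free. Each of the $R^2$ sweeps of type $t$ costs at most $4\zeta|F\cap E_t|/R^2$. The total is at most $\zeta(2+\sqrt2M+4\nu)\le8\zeta\nu$.

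\smallskip\noindent\textit{Lower bound.} Consider any feasible point. A step costs at least the displacement of any one column. If a column uses a private atom, changes block, or changes the sign assigned to it by the signed permutation, then some step costs at least $\sqrt2\ge4\zeta\nu$. Assume that none of these happens. The columns start at distinct roots, so each block holds exactly one column throughout.

We claim that the steps inside each round cost at least $4\zeta\nu/R$ in total. If a column changes state inside the round, that step alone costs at least $\sqrt2\zeta\ge4\zeta\nu/R$. Otherwise the column in block $p$ has one state $\sigma_p$ for the whole round. Let $\nu_t\le k$ be the smallest size of a subset of $E_t$ that meets $L(p,\sigma_p,t)$ for every $p$. The union of these subsets over $t$ is a cover, so $\sum_t\nu_t\ge\nu$. For a sweep of type $t$ in this round there are two cases.

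{\bf Case 1:} Some column changes item inside the sweep. Then the sweep costs at least $\sqrt2\zeta/R\ge4\zeta\nu_t/R^2$.

{\bf Case 2:} Every column keeps its item. These items meet all the lists $L(p,\sigma_p,t)$, so at least $\nu_t$ of them are distinct. For each such item $f$, a flag changes both on entering and on leaving $\bB_{t,f}$. These steps are different for different $f$, so the sweep again costs at least $4\zeta\nu_t/R^2$.

Summing over the $R$ sweeps of each type proves the claim. Summing over the $R$ rounds gives $\OPT\ge4\zeta\nu$.

\smallskip\noindent\textit{A model.} Take the roots as global atoms. In every client after the first, replace one atom of each block by its root. Declare all other atoms local. The total error is at most $2\zeta N=1/8$. The only local atom of the first client is at distance $\sqrt2>1$ from every local atom of the second, so the model is $\frac12$-identifiable.
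\end{proof}

Next we need hash functions whose number is only linear in the size of the set to be hashed. The following is an explicit integer version of the families of \citet{blackburn}. The spanning-tree argument is the standard one from rigidity theory \citep{whiteley}.

\begin{lemma}\label{lem:hash}
For $p\in[k]$ and $s\in[m]$, let $\lambda_{p,s}=2^{2^{(p-1)m+s}}$, and define $h_p(z)=\sum_s\lambda_{p,s}z_s$ on $\R^m$. If a finite set $A\subset\R^m$ satisfies $m(|A|-1)\le k$, then some $h_p$ is injective on $A$.
\end{lemma}
\begin{proof}
Suppose not. For every $p$, choose distinct $u_p,v_p\in A$ with $h_p(u_p)=h_p(v_p)$, and join them by an edge labeled $p$. This multigraph has $k\ge m(|A|-1)$ edges. Take a minimal set $W\subseteq A$ with $|W|\ge2$ that spans at least $m(|W|-1)$ edges, and keep exactly that many of them. By minimality, each nonempty $W'\subseteq W$ spans at most $m(|W'|-1)$ kept edges. By the theorem of \citet{nash}, the edges of a multigraph with this property can be partitioned into $m$ forests. Counting edges shows that each forest is a spanning tree of $W$.

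Fix $w_0\in W$. Consider the square linear system in unknowns $z_w\in\R^m$, $w\in W\setminus\{w_0\}$, where $z_{w_0}=0$:
\[
\sum_{s=1}^m\lambda_{p,s}\,(z_{u_p}-z_{v_p})_s=0\qquad\text{for each kept edge }p.
\]
It has the nonzero solution $z_w=w-w_0$, so its determinant is zero.

By linearity in each row, the determinant equals $\sum_\chi\theta_\chi\prod_p\lambda_{p,\chi(p)}$. Here $\chi$ ranges over the maps from kept edges to $[m]$, and $\theta_\chi$ is the determinant of the system $(z_{u_p}-z_{v_p})_{\chi(p)}=0$. Each row of that system has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Hence $\theta_\chi\in\{0,\pm1\}$. If $\chi$ gives color $s$ to the $s$-th spanning tree, that system forces $z=0$, so $\theta_\chi\ne0$.

By uniqueness of binary expansions, the products $\prod_p\lambda_{p,\chi(p)}$ are distinct powers of two. A nonempty signed sum of distinct powers of two is nonzero. This is a contradiction.
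\end{proof}

In Multicolored Clique we are given an $m$-partite graph $G$ with parts $V_1,\dots,V_m$, where $m\ge2$, and must decide whether it has an $m$-clique. This problem is $\mathrm W[1]$-complete with parameter $m$ \citep{fellows}.

\begin{lemma}\label{lem:gap}
Given such a graph on $n$ vertices and any $k$, in time $f(m,k)\,n^{O(1)}$ with $f$ computable one can either determine that $G$ has no $m$-clique or construct a list system with $k$ players and the following property. If $G$ has an $m$-clique, then $\nu=\binom m2$. Otherwise $\nu>k/(2m)$.
\end{lemma}
\begin{proof}
Identify the vertices with distinct points of $\{0,\dots,q-1\}^m$, where $q=\lceil n^{1/m}\rceil$. The functions of Lemma~\ref{lem:hash} map them into $\{0,\dots,Q-1\}$, where $Q=mq\,2^{2^{km}}$. Since $q^m\le2^mn$, the number $Q^m$ is at most $n$ times a function of $m$ and $k$.

Let $t$ range over the $M=\binom m2$ pairs $\{s,s'\}$, and let $E_t$ be the set of edges between $V_s$ and $V_{s'}$. For $\sigma\in\{0,\dots,Q-1\}^m$, put
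\[
L(p,\sigma,t)=\big\{\{u,v\}\in E_t:\ u\in V_s,\ v\in V_{s'},\ h_p(u)=\sigma_s,\ h_p(v)=\sigma_{s'}\big\}.
\]
Let $\Sigma_p$ consist of those $\sigma$ for which all $M$ lists are nonempty.

If $v_1,\dots,v_m$ is a clique with $v_s\in V_s$, then $(h_p(v_1),\dots,h_p(v_m))\in\Sigma_p$ for every $p$, and the $M$ edges of the clique form a cover. In particular, we may answer that there is no clique if some $\Sigma_p$ is empty.

Conversely, let $F$ be a cover with $|F|\le k/(2m)$. The set $A$ of endpoints of its edges has $m|A|\le k$, so some $h_p$ is injective on $A$. For this player, take a state $\sigma$ and edges $e_t\in F\cap L(p,\sigma,t)$. For each $s$, the endpoints of these edges that lie in $V_s$ all belong to $A$ and hash to $\sigma_s$. They are therefore a single vertex $v_s$, and $v_1,\dots,v_m$ is a clique.
\end{proof}

Now suppose that an FPT algorithm achieves the ratio $g(k)$. Given an instance of Multicolored Clique, take the least $k$ with $g(k)\le k/(4m^3)$. This is a computable function of $m$. Apply Lemmas~\ref{lem:gap} and~\ref{lem:compile}, and run the algorithm. If $G$ has an $m$-clique, the output costs at most
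\[
\frac k{4m^3}\cdot8\zeta\binom m2\le\frac{\zeta k}m.
\]
If it has none, every feasible point costs more than $2\zeta k/m$. The cost of the output can be evaluated within a factor $1.1$ in polynomial time, which separates the two cases. Hence $\mathrm{FPT}=\mathrm W[1]$. The last assertion of the theorem follows from the model in Lemma~\ref{lem:compile}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:threshold}}
We begin by embedding set systems in orthonormal inputs. Let $\beta\in(0,1/2]$ and $\delta\in(0,1/4]$ be rational, and let $K\ge1$ be an integer. Choose acute angles $\phi,\eta$ whose chords $x=2\sin(\phi/2)$ and $y=2\sin(\eta/2)$ satisfy
\[
\beta<x\le\Big(1+\frac\delta2\Big)\beta,\qquad\frac{\delta\beta}{4K}\le y\le\frac{\delta\beta}{2K}.
\]
By bisection we can make $\tan(\phi/4)$ and $\tan(\eta/4)$ rational with $O(\log(K/(\delta\beta)))$ bits. Then $x$, $y$ and all entries below are rational. Note that $\phi<\pi/4$, because $x\le9/16$. The budget is $\tau=x+Ky\le(1+\delta)\beta$.

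Given sets $S_1,\dots,S_r\subseteq[n]$, let $\{a_j,b_j,c_j\}_{j\in[r]}$ be the standard basis of $\R^{3r}$. Define orthonormal dictionaries $\bA$, $\bB_u$ for $u\in[n]$, and $\bC$ by their $j$-th columns:
\[
\bA_{(j)}=a_j,\qquad
(\bB_u)_{(j)}=\begin{cases}\cos\eta\,a_j+\sin\eta\,b_j&\text{if }u\in S_j,\\ a_j&\text{otherwise,}\end{cases}\qquad
\bC_{(j)}=\cos\phi\,a_j+\sin\phi\,c_j.
\]
The $2n+3$ clients hold, in order,
\[
\bA,\ \bA,\ \bB_1,\ \bA,\ \bB_2,\ \bA,\ \dots,\ \bB_n,\ \bA,\ \bC.
\]
For $J\subseteq[r]$, let $U(J)=\bigcup_{j\in J}S_j$, and let $\bA_J$ have the columns $a_j$, $j\in J$.

\begin{lemma}\label{lem:embed}
Let $1\le k\le r$, and let $J$ range over the $k$-element subsets of $[r]$.
\begin{itemize}
\item[(i)] Each $\bA_J$ is the global dictionary of an orthonormal, $\beta$-identifiable model with total error at most $x+y|U(J)|$.
\item[(ii)] Every model has total error at least $x+y|U(J)|+d_{1,2}(\bD^{g*},\bA_J)$ for some $J$.
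\item[(iii)] Each $J$ gives a feasible point of \eqref{GM} with cost $x+2y|U(J)|$. Every feasible point has either one of these costs or cost at least $\sqrt2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) In every dictionary, replace column $j$ by $a_j$ for $j\in J$. In the last dictionary, also replace column $j$ by $\cos2\phi\,a_j+\sin2\phi\,c_j$ for $j\notin J$. The results are orthonormal. The last client has error at most $x$, the clients $\bB_u$ with $u\in U(J)$ have error at most $y$, and all others have error zero.

The lines spanned by a local atom of the first client and a local atom of the last client meet at an angle of at least $2\phi$. A unit vector within distance $\beta<x$ of both atoms would make an angle smaller than $\phi$ with each line, which is impossible. So the model is $\beta$-identifiable.

(ii) Let $\epsilon_0$ be the smallest error among the $n+2$ clients that hold $\bA$. Then $d_{1,2}(\bD^{g*},\bA_J)\le\epsilon_0$ for some $J$. For $j\in J$, every client $i$ therefore has an input atom within $\epsilon_i+\epsilon_0$ of $a_j$. The atom of $\bC$ nearest to $a_j$ is at distance $x$. If $u\in S_j$, the atom of $\bB_u$ nearest to $a_j$ is at distance $y$. Since $|U(J)|\le n$, the total error is at least
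\[
(n+2)\epsilon_0+(x-\epsilon_0)+|U(J)|(y-\epsilon_0)\ge x+y|U(J)|+\epsilon_0.
\]

(iii) All input atoms have nonnegative inner products, and atoms with different indices are orthogonal. A column that changes its index or sign thus incurs a step of cost at least $\sqrt2$. Otherwise a fixed set $J$ is selected throughout, and each difference matrix has orthogonal columns. The two steps adjacent to $\bB_u$ cost $y$ each if $u\in U(J)$ and zero otherwise. The first step is free, and the last costs $x$.
\end{proof}

\paragraph{Part (a).} Take $2k$ empty sets, and apply Lemma~\ref{lem:embed}(i) to two disjoint choices of $J$.

\paragraph{Part (b).} First suppose that a graph has exactly one $K$-clique, with $K\ge2$. Take its edges as the sets $S_j$, and put $k=\binom K2$. Any $k$ distinct edges cover at least $K$ vertices, with equality only for the edge set $J^*$ of the clique. By Lemma~\ref{lem:embed}(i), the input is critical. By (ii), every model of total error at most $\tau$ has global dictionary $\bA_{J^*}$ up to a signed permutation. So the input is unambiguous.

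A vector is within distance $1/2$ of at most one $a_j$. The assumed algorithm thus yields at most $k$ edges, one of which lies in the clique with probability at least $2/3$. For each listed edge, recurse on the common neighborhood of its endpoints with parameter $K-2$. Solve parameters $0$ and $1$ directly. Abandon a branch if it has too few edges or a call exceeds its time bound, and verify any clique found.

If the chosen edge lies in the clique, its common neighborhood has exactly one $(K-2)$-clique, so the promise persists along the correct branch. The search has at most $K^K$ leaves and succeeds with probability at least $(2/3)^K$.

It remains to remove the uniqueness assumption, which we do by isolation in the manner of \citet{vv}. Take an instance of Multicolored Clique with $n$ vertices and parts $V_1,\dots,V_K$. For $s=1,\dots,K$ in turn, choose $j$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$ and keep each vertex of $V_s$ independently with probability $\rho=2^{-j}$.

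Suppose that $a\ge1$ vertices of $V_s$ lie in a $K$-clique just before this step. Some choice of $j$ has $a\rho\in(1/4,1/2]$. For that choice, exactly one of these vertices is kept with probability
\[
a\rho(1-\rho)^{a-1}\ge a\rho(1-a\rho)\ge\frac3{16}.
\]
If this happens at every step, exactly one $K$-clique remains. So when the graph has a $K$-clique, isolation followed by the search finds one with probability at least $(C\ln n)^{-K}$, for an absolute constant $C$. Since $(\ln n)^K\le K!\,n$, repeating the procedure $O((C\ln n)^K)$ times gives a randomized FPT algorithm. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ortho}}
We use the following result.

\begin{lemma}[\citealp{mrs}, Lemmas 4 and 5]\label{lem:mrs}
Given an $n$-vertex graph $G$ and integers $T,\ell$, the randomized graph product produces, in time polynomial in $n$, $T$ and $\ell$, a graph $G'$ on $T$ vertices with the following properties for $\kappa\in(0,1)$.
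\begin{itemize}
\item[(i)] If $K\ge20$, $T\ge10Kn^{(1-\kappa)\ell}$, and $G$ has a clique of size $\lceil n^\kappa\rceil$, then $G'$ has a $K$-clique with probability at least $0.9$.
\item[(ii)] If $\ell\ge k\ge20$, $n^{0.99\kappa}\ge k\ell$, $T\le1000kn^{(1-\kappa)\ell}$, and $G\sim G(n,1/2)$, then with probability at least $0.9$ every set of $u\le k$ vertices of $G'$ spans at most $10^7u\log n/(\ell\kappa^2)$ edges.
\end{itemize}
\end{lemma}

Suppose that the algorithm in the theorem exists, and let $\kappa$ be the constant in the hypothesis. Put
\[
c=\lceil2/\gamma\rceil,\quad K=\lceil\log\log n\rceil,\quad k=\binom Kc,\quad\ell=\Big\lceil\frac{\log n}{\log K}\Big\rceil,\quad T=\big\lceil10Kn^{(1-\kappa)\ell}\big\rceil.
\]
For large $n$, all numerical conditions in Lemma~\ref{lem:mrs} hold. Form $G'$ and list its $c$-cliques, which takes time $n^{o(\log n)}$. Reject if there are fewer than $k$ of them. Otherwise use them as the sets in Lemma~\ref{lem:embed}, with this $K$ and $\beta=1/k$.

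{\bf Planted case.} With probability at least $0.9$, the graph $G'$ has a $K$-clique. Its $c$-element subsets are $k$ sets whose union has size $K$. By Lemma~\ref{lem:embed}, the input is $(1/k,\delta)$-critical and $\OPT\le x+2Ky\le2\beta$. The algorithm returns a feasible point of cost at most $2\beta k^{1-\gamma}$.

{\bf Random case.} Let $D=2\cdot10^7\kappa^{-2}\log K$. With probability at least $0.9$, every nonempty subgraph of $G'$ on at most $k$ vertices has a vertex of degree at most $D$. Deleting such vertices one at a time shows that $u\le k$ vertices contain at most $uD^{c-1}$ cliques of size $c$. Hence any $k$ of our sets cover at least $k/D^{c-1}$ vertices. By Lemma~\ref{lem:embed}(iii) and $\beta k=1$,
\[
\OPT\ge\min\Big\{\sqrt2,\ \frac{2yk}{D^{c-1}}\Big\}\ge\frac{\delta\beta k}{2KD^{c-1}}.
\]

We have $K\le ck^{1/c}\le ck^{\gamma/2}$ and $D=O(\log k)$. For large $n$, the last bound therefore exceeds $4\beta k^{1-\gamma}$. Run the algorithm up to its polynomial time bound, estimate the cost of its output within a factor $1.1$, and accept if the output is feasible and the estimate is at most $3\beta k^{1-\gamma}$. This test takes time $n^{o(\log n)}$ and errs with probability at most $0.1$ in each case, contrary to the hypothesis. \hfill$\square$

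\end{document}
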